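# The Price of Averaging Bayes-Assisted Confidence Sequences for Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-assisted confidence sequence tests every candidate mean with stakes derived from one predictive distribution. An analyst who hesitates between two predictives can average their test martingales and lose at most $\log 2$ in log-evidence. We determine what is lost if the combination must itself come from a predictive.

For any two distinct non-degenerate distributions, there are i.i.d. data on which every predictive falls behind the better of the two, at some candidate mean, by $\frac12\log n-O(\log\log n)$. To first order, this is what the universal portfolio loses to the best of *all* constant stakes. Conversely, one predictive can track any mixture of betting strategies whose stakes are $L$-Lipschitz in the candidate mean. If the data have conditional variance at least $\sigma^2$, its expected loss is at most
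$$\tfrac12\log\big\{n\big(L^2+\min(n,\sigma^{-2})\big)\big\}+O(\log\log n),$$
for $L$ at most polynomial in $n$. A second lower bound matches this expression in $n$, $L$ and $\sigma$. For fixed $L$, the price of using a single predictive is therefore $\frac12\log n$ on non-degenerate i.i.d. data and $\log n$ on arbitrary data.

## 1 Introduction

Data that are monitored as they arrive call for confidence sets that hold at all sample sizes at once. For the mean of observations in $[0,1]$, such sets can be obtained by betting against each candidate mean $\mu$ and discarding it when the wealth exceeds $1/\alpha$ [17]. Any predictable stakes give valid coverage, so the design problem is to make the wealth grow.

Kilian, Cortinovis and Caron [10] choose the stakes from a working predictive distribution for the next observation. At each $\mu$, the stake maximises the predictive expected log-growth. They prove that a Wasserstein-consistent predictive attains the oracle growth rate to first order. Their experiments show gains from good priors and large losses from bad ones, and they leave adaptive prior construction open.

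The usual protection against a bad model is to average it with others. An average of two test martingales is a test martingale and is at least half the larger one. For a single $\mu$, a suitable Bernoulli predictive reproduces this average exactly. In the framework of [10], however, the same predictive must serve all candidate means. We ask how closely it can follow the average. The answer limits every improvement that acts only on the predictive, including hierarchical priors, model averaging and empirical Bayes.

We prove four results.

- Every pair of distinct non-degenerate fixed predictives costs $\frac12\log n$ to combine, already on i.i.d. two-point data (Theorem 1).
- The Bonferroni intersection of their confidence sequences costs a factor of $2$ in $\alpha$. Matching it with one predictive costs a factor that diverges as $\alpha\to0$ (Corollary 1).
- A horizon-free predictive tracks any mixture of Lipschitz strategies, predictive-assisted or not, within the bound in the abstract (Theorem 2).
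- This bound is optimal up to $O(\log\log n)$, even for averages of at most $2\log n$ predictive-assisted martingales (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats two fixed predictives. Section 5 gives the construction and the matching lower bound, and Section 6 lists limitations. Appendix A contains the proofs.

## 2 Related work

**Betting and portfolios.** Waudby-Smith and Ramdas [17] developed betting confidence sequences, including the empirical-predictive rule GRAPA that [10] generalises. Orabona and Jun [14] use the universal portfolio, which is within $\frac12\log n+O(1)$ of the best constant stake [4]. That method learns separately at each $\mu$. Flynn, Larsson and Ramdas [6] compare first-order growth rates of mixtures and Bayesian plug-in rules for a single null hypothesis. Chen and Weng [2] combine simulators into stakes and bound the largest loss to the oracle over candidate means. To our knowledge, the cost of representing a mixture by one predictive has not been determined.

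**One forecast for many losses.** Each candidate mean defines a proper mixable loss for the predictive, so ours is a problem of prediction with expert advice under a continuum of losses. The closest result is that of Chernov and Vovk [3]. For binary outcomes, they obtain regret $\log(NK)$ against $N$ experts under $K$ proper $1$-mixable losses. For the class of all mixable proper losses, Liu, Luo and Ratliff [12] show that the optimal regret is of order $n^{1/3}$ up to logarithmic factors. Work on U-calibration [7] treats constant benchmarks. These results do not give the rate for the one-parameter family of betting losses.

**Tools.** Our construction uses defensive forecasting, which goes back to Levin [11] and to Vovk, Takemura and Shafer [16]. It also uses the ratio inequality for log-optimal bets [1]. The integrated bound (3) below is essentially the argument of [3]. The additional work is to control the supremum over $\mu$ with the sharp constant. Our lower bounds use the mutual-information argument of universal coding [13, 15]. Applied to a choice between two experts, that argument gives at most $\log2$. The growth in $n$ comes from shape constraints on the stakes (Lemma 1).

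## 3 Background on predictive-assisted test martingales and their averages

Fix $c\in(0,1)$ and a range $J=[\delta,1-\delta]$ of candidate means, with $0<\delta\le1/4$. The letter $C$ denotes constants that may change from line to line. They depend only on $c$ and $\delta$ unless stated otherwise. A dot denotes differentiation in $\mu$.

**Test martingales.** A *strategy* is a sequence of Borel stakes $\lambda_t(x_{1:t-1},\mu)$ in $I_{\mu,c}=[-c/(1-\mu),\,c/\mu]$. Its wealth and confidence sequence are
$$W_n(\mu)=\prod_{t=1}^n\{1+\lambda_t(X_{1:t-1},\mu)(X_t-\mu)\},\qquad \mathcal C_{\alpha,n}=\{\mu:W_n(\mu)\le1/\alpha\}.$$
For $\mu\in J$, every factor lies in $[1-c,1/\delta]$.

**Predictive-assisted stakes.** For a distribution $Q$ on $[0,1]$, let
$$\lambda_Q(\mu)\in\operatorname*{arg\,max}_{\lambda\in I_{\mu,c}}\ \mathbb E_Q\log\{1+\lambda(X-\mu)\}.$$
The maximiser is unique unless $Q$ is the point mass at $\mu$, where any measurable choice is allowed. A *predictive* is a sequence of Borel maps $Q_t=Q_t(x_{1:t-1})$ into distributions on $[0,1]$. Following [10], it stakes $\lambda_{Q_t}(\mu)$ in round $t$. We write $W^Q_n$ and $\mathcal C^Q_{\alpha,n}$ for its wealth and confidence sequence. A fixed predictive $Q_t\equiv G$ is the parametric construction of [10] with a point-mass prior.

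**Regret.** Take strategies indexed in a jointly Borel way by $j$ in a standard Borel space, and a probability measure $p$ on the indices. Their mixture is $M_n(\mu)=\int W^j_n(\mu)\,p(dj)$. The regret of a predictive against this mixture is
$$\operatorname{Reg}_n=\sup_{\mu\in J}\ \log\frac{M_n(\mu)}{W^Q_n(\mu)}.$$
If $\operatorname{Reg}_n\le\log K$, then for every $\alpha$ the set $\mathcal C^Q_{\alpha,n}\cap J$ lies inside the mixture's confidence set at level $\alpha/K$.

Let $\mathcal P_\sigma$ be the set of laws of $[0,1]$-valued sequences with $\operatorname{Var}(X_t\mid X_{1:t-1})\ge\sigma^2$ almost surely for all $t$. It contains the i.i.d. laws of variance at least $\sigma^2$. The class $\mathcal P_0$ contains every deterministic sequence.

## 4 Combining two fixed predictives

A general strategy may use any function of $\mu$ as its stake. The stakes of a predictive are much more rigid. Call $\mu$ *interior* for $Q$ if $\lambda_Q(\mu)$ is not an endpoint of $I_{\mu,c}$.

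**Lemma 1 (Shape of the stakes).** *Let $Q$ have variance $v>0$.*

*(a) The function $\lambda_Q$ is continuous and strictly decreasing. It is continuously differentiable except at two points at most. On $J$ it satisfies $|\dot\lambda_Q|\le C_1/\mathbb E_Q(X-\mu)^2\le C_1/v$, where $C_1=C_1(c,\delta)\ge1$.*

*(b) If $|\lambda_Q(\mu)|\le a_0:=\min(c,1/16)$, then $|v\dot\lambda_Q(\mu)+1|\le8|\lambda_Q(\mu)|$.*

*(c) Put $u_Q(\mu)=1/\{1-\mu\lambda_Q(\mu)\}$. If $\mu$ is interior and $\tilde\mu>\mu$, then*
$$u_Q(\tilde\mu)\ge u_Q(\mu)+\dot u_Q(\mu)(\tilde\mu-\mu).$$

*(d) If $Q_k\to Q$ weakly, then $\lambda_{Q_k}(\mu)\to\lambda_Q(\mu)$ for all $\mu$, and $\dot\lambda_{Q_k}(\mu)\to\dot\lambda_Q(\mu)$ for all but two $\mu$ at most.*

The convexity in (c) drives the first lower bound.

**Theorem 1 (Every pair costs $\frac12\log n$).** *Let $G_1\ne G_2$ be non-degenerate distributions on $[0,1]$, with the mean of $G_1$ in the interior of $J$. Let $M_n=(W^{G_1}_n+W^{G_2}_n)/2$.*

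*There are distinct points $x_0,x_1\in[0,1]$, a compact interval $\Theta_0\subset(0,1)$ of positive length and a constant $C$, depending only on $G_1,G_2,c,\delta$, with the following property. Let $\mathbb E_\theta$ refer to i.i.d. data equal to $x_0$ with probability $\theta$ and to $x_1$ otherwise. Every predictive satisfies*
$$\sup_{\theta\in\Theta_0}\mathbb E_\theta\operatorname{Reg}_n\ \ge\ \tfrac12\log n-\log\log n-C\qquad\text{for all }n\ge3,\tag{1}$$
*and*
$$\limsup_{n\to\infty}\frac{\mathbb E_\theta\operatorname{Reg}_n}{\log n}\ge\frac12\qquad\text{for Lebesgue-almost every }\theta\in\Theta_0.\tag{2}$$

The predictive may depend on $G_1$, $G_2$ and the family of data distributions, and in (1) also on $n$.

The mechanism is as follows. For each $\theta$ there is a candidate mean $\mu_j(\theta)$ at which $G_j$ happens to give the oracle stake. A competing predictive must be nearly optimal at both $\mu_1(\theta)$ and $\mu_2(\theta)$. Convexity prevents it from copying $G_1$ near the first point while being accurate at the second. It must then estimate $\theta$, and it pays the full price of doing so.

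**Corollary 1 (No Bonferroni rule for predictives).** *In the setting of Theorem 1, let $\alpha\le1/100$ and $K\ge1$. Suppose that some predictive satisfies*
$$\mathcal C^Q_{\alpha,n}\cap J\ \subseteq\ \mathcal C^{G_1}_{\alpha/K,n}\cap\mathcal C^{G_2}_{\alpha/K,n}$$
*for all $n$ and all data. Then, with $C=C(G_1,G_2,c,\delta)$,*
$$K\ge\frac{\sqrt{\log(1/\alpha)}}{C\log\log(1/\alpha)}.$$

By comparison, the intersection on the right is a valid level-$\alpha$ confidence sequence already for $K=2$.

## 5 An optimal predictive construction

### 5.1 A defensive predictive

**Theorem 2 (One predictive tracks any Lipschitz mixture).** *Suppose that, for every $j$, the map $\mu\mapsto\lambda^j_t(x_{1:t-1},\mu)$ is $L_t$-Lipschitz on $J$, where $L_t=L_t(x_{1:t-1})\in[1,\infty)$ is Borel. Put $\bar L_n^2=n^{-1}\sum_{t\le n}L_t^2$.*

*There are a predictive and a function $Z\in[0,\infty]$ of the data sequence such that, for all data and all $n\ge1$,*
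$$\int_J\frac{M_n(\mu)}{W^Q_n(\mu)}\,d\mu\le C,\tag{3}$$
$$\operatorname{Reg}_n\le\tfrac12\log\big\{n\big(\bar L_n^2+\min(n,Z)\big)\big\}+2\log\log(3n\bar L_n)+C.\tag{4}$$
*Moreover, $\mathbb E_PZ\le C/\sigma^2$ for every $\sigma>0$ and $P\in\mathcal P_\sigma$. In particular, if $L_t\equiv L$, then for all $\sigma\ge0$ and $P\in\mathcal P_\sigma$,*
$$\mathbb E_P\operatorname{Reg}_n\le\tfrac12\log\big\{n\big(L^2+\min(n,\sigma^{-2})\big)\big\}+2\log\log(3nL)+C.\tag{5}$$

The predictive uses neither $n$ nor $\sigma$. In each round it is chosen to keep a potential bounded whatever the next observation is. The potential controls the wealth ratio, its derivative in $\mu$, and the frequency with which the predictive understates the variance.

By Lemma 1(a), the theorem covers any finite family of non-degenerate predictives. For the pair in Theorem 1, it shows that the optimal regret is $\frac12\log n+O(\log\log n)$.

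It also covers the mixture Dirichlet-process predictives of [10] with non-degenerate parametric components. Under non-degenerate i.i.d. data their variances converge almost surely to the true variance, so $L_t$ can be taken almost surely bounded. The constant stakes $c(z-\mu)/\{\mu(1-\mu)\}$, $z\in[0,1]$, are covered as well. Hence one predictive can hedge finitely many priors together with a universal portfolio, with almost sure regret at most $\frac12\log n+O(\log\log n)$.

### 5.2 A matching lower bound

**Theorem 3 (Optimality in $n$, $L$ and $\sigma$).** *For each $\beta\ge1$ there is $C=C(c,\delta,\beta)$ with the following property. Let $n\ge C$, $64C_1\le L\le n^\beta$ and $0\le\sigma\le1/12$. There are at most $2\log n$ predictives with $L$-Lipschitz stakes on $J$, and a law $P\in\mathcal P_\sigma$, such that every predictive satisfies*
$$\mathbb E_P\operatorname{Reg}_n\ge\tfrac12\log\big\{n\big(L^2+\min(n,\sigma^{-2})\big)\big\}-C\log\log n$$
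*against the uniform average of their wealths.*

For fixed $L$ and $\sigma=0$, Theorems 2 and 3 give the worst-case price $\log n+O(\log\log n)$, twice the i.i.d. price. The proof plays the two-predictive game repeatedly on nested ranges of candidate means. For $\sigma=0$, the data become less variable in each block, and successive blocks cost about $\frac12\log n$, $\frac14\log n$, $\frac18\log n$, and so on.

## 6 Discussion and limitations

The framework of [10] can reproduce any Lipschitz mixture up to a logarithmic loss, and the constant in that loss cannot be improved. When several working models disagree persistently, averaging their test martingales therefore gives a guarantee that no rule for combining their predictives can match.

The results have several limitations.

- The criterion is log-evidence, uniformly over candidate means. Corollary 1 transfers the lower bound to confidence sets as $\alpha\to0$, but we claim no lower bound on width at a fixed $\alpha$.
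- Theorem 1 concerns fixed predictives. It does not cover two predictives that converge to each other.
- The law in Theorem 3 is neither i.i.d. nor of constant conditional mean.
- The predictive in Theorem 2 comes from a minimax theorem, and we give no efficient algorithm for it.
- The $\log\log n$ terms do not match. For a fixed number of adaptive predictives with fixed $L$ on arbitrary data, our bounds only place the leading constant in $[1/2,1]$.

## A Proofs

### A.1 Proof of Lemma 1

Write $e=1+\lambda(X-\mu)$, and let $\psi(\lambda,\mu)=\mathbb E_Q[(X-\mu)/e]$ be the derivative of the objective in $\lambda$. For $-1/(1-\mu)<\lambda<1/\mu$,
$$\partial_\lambda\psi=-\mathbb E_Q[(X-\mu)^2e^{-2}]<0,\qquad\partial_\mu\psi=-\mathbb E_Q[e^{-2}]<0.$$

*Parts (a) and (d).* The objective is jointly continuous in $(\lambda,\mu,Q)$ and has a unique maximiser. So $\lambda_Q(\mu)$ is jointly continuous at non-degenerate $Q$.

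At the upper endpoint,
$$\psi(c/\mu,\mu)=\frac\mu c\Big\{1-\mathbb E_Q\frac1{1-c+cX/\mu}\Big\},$$
and the term in braces is strictly decreasing in $\mu$. Hence $\lambda_Q(\mu)=c/\mu$ exactly on an initial segment of $(0,1)$, possibly empty, and $\psi(c/\mu,\mu)$ vanishes at most once. The reflection $(x,\mu,\lambda)\mapsto(1-x,1-\mu,-\lambda)$ gives the corresponding statement for the lower endpoint.

Away from these two possible zeros, either $\lambda_Q$ locally equals an endpoint, or the implicit function theorem gives
$$-\dot\lambda_Q(\mu)=\frac{\mathbb E_Q[e^{-2}]}{\mathbb E_Q[(X-\mu)^2e^{-2}]}.\tag{6}$$
Both endpoints are strictly decreasing in $\mu$, with bounded derivatives on $J$. Since $1-c\le e\le1/\delta$ on $J$ and $\mathbb E_Q(X-\mu)^2\le1$, part (a) follows. Away from the two zeros, the signs of $\psi$ at the endpoints persist under small changes of $Q$. Together with (6), this gives (d).

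*Part (b).* Put $a=|\lambda_Q(\mu)|$ and $s=\mathbb E_Q(X-\mu)^2$. Since $a\le c$, the point $\mu$ is interior. The equation $\psi=0$ reads $\mathbb E_QX-\mu=\lambda\,\mathbb E_Q[(X-\mu)^2/e]$, and $e\in[1-a,1+a]$. Hence $s-v=(\mathbb E_QX-\mu)^2\le2a^2s$. By (6),
$$(1-2a^2)\Big(\frac{1-a}{1+a}\Big)^2\le-v\dot\lambda_Q(\mu)\le\Big(\frac{1+a}{1-a}\Big)^2.$$
Both bounds are within $8a$ of $1$.

*Part (c).* The substitution $u=1/(1-\mu\lambda)$ is increasing in $\lambda$. It maps the domain of $\psi$ onto the convex set $\{(\mu,u):0<\mu<1,\ u>1-\mu\}$. In these coordinates,
$$\psi=\mu u\Big(\frac{u}{H(\mu,u)}-1\Big),\qquad H(\mu,u)=\Big(\mathbb E_Q\frac{X}{\mu+(u-1)X}\Big)^{-1}.$$
By Cauchy–Schwarz, $H(\mu,u)$ is the minimum of $\mathbb E_Q[Xw(X)^2\{\mu+(u-1)X\}]$ over bounded functions $w$ with $\mathbb E_Q[Xw(X)]=1$. As a minimum of affine functions, $H$ is concave. So $\mathcal K=\{\psi\le0\}=\{H\ge u\}$ is convex.

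Near an interior $\mu$, the lower boundary of $\mathcal K$ is the graph of $u_Q$. If $\tilde\mu>\mu$, then $\lambda_Q(\tilde\mu)$ is not the upper endpoint, so $(\tilde\mu,u_Q(\tilde\mu))\in\mathcal K$. The chord from $(\mu,u_Q(\mu))$ to this point therefore lies above the graph near $\mu$. Comparing slopes at $\mu$ gives (c). ∎

### A.2 Two lemmas on two-point data

Let $\operatorname{kl}(\theta\|q)$ be the Bernoulli relative entropy. We use the standard bounds
$$2(\theta-q)^2\le\operatorname{kl}(\theta\|q)\le\frac{(\theta-q)^2}{q(1-q)}.$$
For a compact interval $\Theta\subset(0,1)$, let $\underline v$ and $\overline v$ be the minimum and maximum of $\theta(1-\theta)$ on $\Theta$. From $\operatorname{kl}(\theta\|q)=\int_q^\theta\frac{\theta-x}{x(1-x)}dx$ we also get
$$\frac{(\theta-q)^2}{2\overline v}\le\operatorname{kl}(\theta\|q)\le\frac{(\theta-q)^2}{2\underline v},\qquad\theta,q\in\Theta.\tag{7}$$

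For $x_0<\mu<x_1$, define the *implied forecast* of a stake $\lambda\in I_{\mu,c}$ by
$$q=\frac{x_1-\mu}{x_1-x_0}\{1+\lambda(x_0-\mu)\}.\tag{8}$$
It is strictly decreasing in $\lambda$. Write $q_Q(\mu)$ for the implied forecast of $\lambda_Q(\mu)$.

**Lemma 2 (Stakes as forecasts).** *Let $X=x_0$ with probability $\theta$ and $X=x_1$ otherwise. If $\lambda,\tilde\lambda$ have implied forecasts $q,\tilde q$, then $q,\tilde q\in(0,1)$ and*
$$\mathbb E\log\frac{1+\lambda(X-\mu)}{1+\tilde\lambda(X-\mu)}=\operatorname{kl}(\theta\|\tilde q)-\operatorname{kl}(\theta\|q).$$

*Proof.* Let $q_0=(x_1-\mu)/(x_1-x_0)$. The factor $1+\lambda(X-\mu)$ is positive, equals $q/q_0$ at $x_0$, and has mean one when $\theta=q_0$. So it equals $(1-q)/(1-q_0)$ at $x_1$. Both claims follow. ∎

**Lemma 3 (Posterior moments).** *Let $\Theta$ have length $2b$, and let $\theta$ be uniform on a Borel set $A\subseteq\Theta$ of measure $|A|>0$. Given $\theta$, let $Y_1,Y_2,\dots$ be i.i.d. Bernoulli$(\theta)$. After $t$ observations, let $s_t^2$ be the posterior variance, and let $\kappa_t$ be the fourth moment of the difference of two independent posterior draws. Then, for all $T\ge1$,*
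$$\sum_{b^{-2}\le t<T}\mathbb Es_t^2\ge\underline v\log(T|A|^2)-2,\qquad\sum_{t\ge b^{-2}}\mathbb E\kappa_t\le Cb^2,\qquad\sum_{t\ge b^{-2}}\mathbb Es_t^3\le Cb.$$

*Proof.* Let $\hat\theta_t\in\Theta$ be the posterior mean and $\bar Y_t$ the sample mean. By the chain rule and (7), the mutual information satisfies
$$I(\theta;Y_{1:T})=\sum_{t=0}^{T-1}\mathbb E\operatorname{kl}(\theta\|\hat\theta_t)\le\frac1{2\underline v}\sum_{t=0}^{T-1}\mathbb Es_t^2.$$
Gaussian laws maximise entropy for a given second moment [5], and $\mathbb E(\theta-\bar Y_T)^2\le1/(4T)$. Hence
$$I(\theta;Y_{1:T})\ge\log|A|-\tfrac12\log\frac{\pi \mathrm e}{2T}.$$
Since $s_t\le b\le1/2$, the terms $\mathbb Es_t^2$ with $t<b^{-2}$ sum to at most $5/4$. This gives the first bound.

For the other two, use $\mathbb E\kappa_t\le16\,\mathbb E(\theta-\bar Y_t)^4\le3/t^2$ and $\mathbb Es_t^3\le(\mathbb E\kappa_t)^{3/4}$. ∎

### A.3 Proof of Theorem 1

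In this proof and the next, constants may depend on $G_1$ and $G_2$. Write $\lambda_j=\lambda_{G_j}$.

*1. A point where the stakes differ.* The function $\lambda_1$ decreases strictly through zero at the mean of $G_1$. Suppose $\lambda_1=\lambda_2=\lambda$ near that mean. The first-order condition then gives, for both $j$,
$$\mathbb E_{G_j}\frac1{1+zX}=1-\mu\lambda(\mu),\qquad z=\frac{\lambda(\mu)}{1-\mu\lambda(\mu)}.$$
Here $z$ ranges over a neighbourhood of zero. So $G_1$ and $G_2$ have the same moments and are equal, a contradiction.

Each $\lambda_j$ is continuous and has only one zero. We can therefore choose $m$ in the interior of $J$ that is interior for $G_1$ and at which $\lambda_1(m),\lambda_2(m)$ are distinct and nonzero. After a reflection if needed, $\lambda_2(m)<\lambda_1(m)$.

*2. The data.* Take $x_0=0$ and $x_1=m$. By (8), for $\mu<m$,
$$q_Q(\mu)=\frac{1-\mu/m}{u_Q(\mu)}.\tag{9}$$
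Each $u_{G_j}$ is positive and Lipschitz on $J$. So on a left neighbourhood of $m$, the derivative of $q_{G_j}$ is bounded above by a negative constant. There $q_{G_j}$ has a decreasing Lipschitz inverse $\mu_j(\theta)$, and $m-\mu_j(\theta)\sim m\,u_{G_j}(m)\,\theta$ as $\theta\downarrow0$. Since $u_{G_1}(m)>u_{G_2}(m)$, we have $\mu_1(\theta)<\mu_2(\theta)$ for small $\theta>0$.

Fix a small $\theta_*>0$. By continuity, a short enough compact interval $\Theta_0$ around $\theta_*$ has three properties.

- (i) The intervals $\mu_1(\Theta_0)$ and $\mu_2(\Theta_0)$ lie in $J$, and the first lies strictly to the left of the second.
- (ii) For $\mu\in\mu_1(\Theta_0)$, the implied forecast of $c/\mu$ is below $\Theta_0$, and that of $-c/(1-\mu)$ is above $\Theta_0$.
- (iii) The stake $\lambda_j$ does not vanish on $\mu_j(\Theta_0)$.

By Lemma 2,
$$\Lambda_{j,n}(\theta):=\mathbb E_\theta\log\frac{W_n^{G_j}(\mu_j(\theta))}{W^Q_n(\mu_j(\theta))}=\sum_{t=1}^n\mathbb E_\theta\operatorname{kl}\big(\theta\,\|\,q_{Q_t}(\mu_j(\theta))\big).\tag{10}$$
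Also $\Lambda_{j,n}(\theta)\le\mathbb E_\theta\operatorname{Reg}_n+\log2$ for both $j$.

*3. A one-round constraint.* Let $\Theta\subseteq\Theta_0$ be a compact interval of length $2b$, and let $Q$ be any distribution on $[0,1]$. Put $f_j(\theta)=q_Q(\mu_j(\theta))$, and let $f$ be $f_1$ clipped to $\Theta$. We claim that
$$f(\theta')-f(\theta)\le C\,|f(\theta)-f_2(\theta)|\,(\theta'-\theta)\qquad\text{for }\theta<\theta'\text{ in }\Theta,\tag{11}$$
with $C$ independent of $Q$ and $\Theta$.

If $Q$ is a point mass, its stake is the upper endpoint to the left of the atom and the lower endpoint to the right. By (ii), $f$ is then non-increasing, and (11) holds.

Otherwise $f$ is Lipschitz. Fix $\theta$, and put $\tilde\mu=\mu_2(\theta)$. At almost every $x\in\Theta$, either $f'(x)=0$ or $f_1(x)$ lies in the interior of $\Theta$. In the second case $\mu=\mu_1(x)$ is interior for $Q$, by (ii). Substituting (9) into Lemma 1(c) gives
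$$-\dot q_Q(\mu)\le\frac{u_Q(\tilde\mu)}{u_Q(\mu)}\cdot\frac{q_Q(\mu)-q_Q(\tilde\mu)}{\tilde\mu-\mu}.$$
On $J$ we have $\delta\le u_Q\le1/(1-c)$. By (i), $\tilde\mu-\mu$ is bounded below. Since $\mu_1$ is decreasing and Lipschitz, it follows that
$$f'(x)\le C\{f(x)-f_2(\theta)\}_+\qquad\text{for almost every }x\in\Theta.$$
Grönwall's inequality on $[\theta,\theta']$ gives (11).

*4. A posterior inequality.* Let $\theta,\theta'$ be independent draws from any law on $\Theta$. Put
$$s^2=\operatorname{Var}\theta,\quad\kappa=\mathbb E(\theta-\theta')^4,\quad D_1=\mathbb E\{f(\theta)-\theta\}^2,\quad D_2=\mathbb E\{f_2(\theta)-\theta\}^2.$$
By (11) and Cauchy–Schwarz,
$$\operatorname{Cov}(f(\theta),\theta)=\mathbb E\big[\{f(\theta')-f(\theta)\}(\theta'-\theta)\mathbf 1_{\theta<\theta'}\big]\le C(\sqrt{D_1}+\sqrt{D_2})\sqrt\kappa.$$
Moreover $D_1\ge\operatorname{Var}\{f(\theta)-\theta\}\ge s^2-2\operatorname{Cov}(f(\theta),\theta)$. The arithmetic–geometric mean inequality now gives
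$$s^2\le(1+b)D_1+bD_2+C\kappa/b.\tag{12}$$

*5. Summation.* Let $\theta$ be uniform on a Borel set $A\subseteq\Theta$ of positive measure, and put
$$\Lambda=\max_j\frac1{|A|}\int_A\Lambda_{j,n}(\theta)\,d\theta.$$
Apply (12) to $Q_{t+1}$ and the posterior after $t$ observations, for each $t<n$.

Clipping $q$ to $\Theta$ does not increase $\operatorname{kl}(\theta\|q)$. So by (7) and (10), the expected values of $D_1$ sum to at most $2\overline v\Lambda$. By Pinsker's inequality, those of $D_2$ sum to at most $\Lambda/2$. Lemma 3 yields
$$\underline v\log(n|A|^2)\le\{2\overline v(1+b)+b/2\}\Lambda+C.$$
Here $\overline v\le\underline v+2b$, and $\underline v$ is bounded below because $\Theta\subseteq\Theta_0$. Therefore
$$\Lambda\ge(\tfrac12-Cb)\log(n|A|^2)-C\qquad\text{whenever }n|A|^2\ge1.\tag{13}$$

For large $n$, take $A=\Theta$ and $b=1/\log n$. This gives
$$\max_j\sup_{\theta\in\Theta_0}\Lambda_{j,n}(\theta)\ge\tfrac12\log n-\log\log n-C.\tag{14}$$
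Since $\Lambda_{j,n}\ge0$, enlarging $C$ extends (14) to all $n\ge3$. This proves (1).

Suppose that (2) fails. Then there are $\eta>0$, $n_0$ and a Borel set of positive measure on which $\max_j\Lambda_{j,n}\le(\frac12-\eta)\log n$ for all $n\ge n_0$. This set meets some interval $\Theta$ with $Cb<\eta$ in a set $A$ of positive measure. Letting $n\to\infty$ contradicts (13). ∎

### A.4 Proof of Corollary 1

Fix $j$ and $\theta\in\Theta_0$, and put $\mu=\mu_j(\theta)$. By (iii) and Lemma 2 with $\tilde\lambda=0$, the random walk $\log W^{G_j}_t(\mu)$ has positive drift. So the first time $\tau$ at which $W_t^{G_j}(\mu)>K/\alpha$ has finite mean.

Each factor is at most $1/\delta$. Hence $W_\tau^{G_j}(\mu)\le K/(\alpha\delta)$, and
$$\tau>n:=\lfloor\log(1/\alpha)/\log(1/\delta)\rfloor.$$
The assumed inclusion gives $W^Q_\tau(\mu)>1/\alpha$.

By Lemma 2, $\log\{W_t^{G_j}(\mu)/W_t^Q(\mu)\}$ is a submartingale with bounded increments. Optional stopping gives $\Lambda_{j,n}(\theta)\le\log(K/\delta)$. If $n\ge3$, the claim follows from (14). If $n<3$, it follows from $K\ge1$ after enlarging $C$. ∎

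### A.5 Proof of Theorem 2

We use two standard results.

- *Ky Fan's inequality* [8]. Let $\mathcal D$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:\mathcal D^2\to\mathbb R$ be continuous in its first argument and affine in its second. Then some $H\in\mathcal D$ satisfies $\sup_GF(H,G)\le\sup_GF(G,G)$.
- *Borel selection* [9, Theorem 18.18]. A Borel subset of a product of two Polish spaces whose sections are nonempty and compact contains the graph of a Borel function.

*1. One round.* Fix a history, an index $j$, a point $\mu\in J$, and a distribution $Q_t$ with mean $\xi_t$ and variance $v_t>0$. Define
$$r(x)=\frac{1+\lambda^j_t(x-\mu)}{1+\lambda_{Q_t}(x-\mu)},\qquad\rho_t(x)=\frac{r(x)}{\mathbb E_{Q_t}r}.$$
Optimality of $\lambda_{Q_t}$ gives $\mathbb E_{Q_t}r=1+(\lambda^j_t-\lambda_{Q_t})\psi(\lambda_{Q_t},\mu)\le1$. Hence $r\le\rho_t\le C$.

Next put
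$$\ell(x)=\frac{\dot\lambda^j_t(x-\mu)-\lambda^j_t}{1+\lambda^j_t(x-\mu)}-\frac{\dot\lambda_{Q_t}(x-\mu)-\lambda_{Q_t}}{1+\lambda_{Q_t}(x-\mu)},\qquad d_t(x)=\ell(x)-\mathbb E_{Q_t}[\rho_t\ell],$$
where a derivative that does not exist is set to zero. Wherever both stakes are differentiable, $d_t=\partial_\mu\log\rho_t$.

We have $|\ell(x)|\le C(L_t+|\dot\lambda_{Q_t}|\,|x-\mu|)$. By Lemma 1(a), there is a constant $C_2$ such that
$$\mathbb E_{Q_t}\rho_t=1,\qquad\mathbb E_{Q_t}[\rho_td_t]=0,\qquad\mathbb E_{Q_t}[\rho_td_t^2]\le\mathbb E_{Q_t}[\rho_t\ell^2]\le C_2(L_t^2+v_t^{-1}).\tag{15}$$

*2. The potential.* Let $\omega_t=1/\{(t+2)\log^2(t+2)\}$. These weights are decreasing, summable and smaller than $1/2$. Define
$$R_t=\prod_{i\le t}\rho_i(x_i),\qquad S_t=\sum_{i\le t}d_i(x_i),\qquad V_t=3+C_2\sum_{i\le t}(L_i^2+v_i^{-1}),$$
and
$$\Phi_t=\int\!\!\int_J R_t\Big(1+\frac1{\log V_t}+\frac{S_t^2}{V_t\log^2V_t}\Big)\,d\mu\,p(dj)+\sum_{i\le t}\omega_i\frac{(x_i-\xi_i)^2}{v_i}+\sum_{i>t}\omega_i.$$

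Average over $x_t\sim Q_t$, noting that $V_t$ does not depend on $x_t$. By (15),
$$\mathbb E_{Q_t}R_t=R_{t-1},\qquad\mathbb E_{Q_t}[R_tS_t^2]\le R_{t-1}(S_{t-1}^2+V_t-V_{t-1}).$$
Furthermore,
$$\frac{V_t-V_{t-1}}{V_t\log^2V_t}\le\int_{V_{t-1}}^{V_t}\frac{dz}{z\log^2z}=\frac1{\log V_{t-1}}-\frac1{\log V_t}.$$
Finally, $\mathbb E_{Q_t}(x_t-\xi_t)^2=v_t$. Hence, for every non-degenerate choice of $Q_t$,
$$\mathbb E_{Q_t}\Phi_t\le\Phi_{t-1}.\tag{16}$$

*3. The predictive.* Let $\mathcal D$ be the weakly compact set of distributions on $[0,1]$. For $H\in\mathcal D$, put
$$H^\circ=(1-\omega_t)H+\omega_t\,\mathrm{Bernoulli}(1/2).$$
Its variance is at least $\omega_t/4$. Given the history, write $\Phi_t(H,x)$ for the potential when $Q_t=H^\circ$ and $x_t=x$.

The integrand of the potential is bounded uniformly in $(H,x,j,\mu)$. By Lemma 1(d) and dominated convergence, $\Phi_t(H,x)$ is continuous in each argument. So $F(H,G)=\int\Phi_t(H,x)\,G(dx)$ meets the conditions of Ky Fan's inequality.

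Since $\Phi_t\ge0$ and $H\le H^\circ/(1-\omega_t)$, inequality (16) gives $F(H,H)\le\Phi_{t-1}/(1-\omega_t)$. Hence some $H$ satisfies
$$\Phi_t(H,x)\le\Phi_{t-1}/(1-\omega_t)\qquad\text{for all }x\in[0,1].$$
It suffices to impose this condition at rational $x$. By induction on $t$, the pairs (history, $H$) that satisfy it therefore form a Borel set with nonempty compact sections. Select $H$ in a Borel way and put $Q_t=H^\circ$. Then, for all data and all $n$,
$$\Phi_n\le\Phi_0\prod_{t\ge1}(1-\omega_t)^{-1}=:C_0<\infty.$$
Since $W^j_n/W^Q_n\le R_n$, this proves (3).

*4. From the integral to the supremum.* Fix the data and $j$. The map $\mu\mapsto R_n$ is Lipschitz on $J$, with derivative $R_nS_n$ almost everywhere. Since $|J|\ge1/2$,
$$\sup_JR_n\le2\int_JR_n\,d\mu+\int_JR_n|S_n|\,d\mu.$$
Integrate over $j$ and apply Cauchy–Schwarz:
$$\exp(\operatorname{Reg}_n)\le2C_0+\Big(\iint R_n\Big)^{1/2}\Big(\iint R_nS_n^2\Big)^{1/2}\le2C_0+C_0\sqrt{V_n}\log V_n.\tag{17}$$

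*5. The predictive variances.* Put $Z=\sum_{t\ge1}\omega_t/v_t$. Since $v_t\ge\omega_t/4$ and $\omega_t$ decreases, $\sum_{t\le n}v_t^{-1}\le\min(4n,Z)/\omega_n$. Therefore
$$V_n\le Cn\{\bar L_n^2+\min(n,Z)\}\log^2(n+2),$$
and (17) gives (4).

Under $P\in\mathcal P_\sigma$, the quantities $\xi_t$ and $v_t$ are predictable. Hence
$$\sigma^2\,\mathbb E_PZ\le\mathbb E_P\sum_{t\ge1}\omega_t\frac{(X_t-\xi_t)^2}{v_t}\le C_0.$$
Jensen's inequality now gives (5). ∎

### A.6 Proof of Theorem 3

We first prove a two-predictive bound whose constants do not depend on the scale of the data or of the predictives.

Let $a>0$ and $m\in[3/8,5/8]$. Let $\varepsilon,\eta\in(0,1/4]$, with one at least twice the other. Put
$$h=a\min(\varepsilon^2,\eta^2),\qquad b=a\varepsilon/8,\qquad\Theta=[\tfrac12-b,\tfrac12+b].$$
Let $G_\pm$ be uniform on the two points at distance $\eta$ from $m\pm a\eta^2$.

**Lemma 4 (One block).** *Suppose $a$ is below a constant depending only on $c$. There are continuous functions $y_\pm:\Theta\to[-2h,2h]$, not depending on $m$, with the following property.*

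*Draw $\theta\in\Theta$ and $j\in\{+,-\}$ uniformly and independently. Given these, draw $T$ i.i.d. observations equal to $m-\varepsilon$ with probability $\theta$ and to $m+\varepsilon$ otherwise. Suppose $g:=b\sqrt T\ge1$, and let $\zeta$ be a constant with $|\zeta|\le h/g$. Then every predictive satisfies*
$$\mathbb E\log\frac{W_T^{G_j}(\mu)}{W^Q_T(\mu)}\ge(1-Ca)\log g-C,\qquad\text{where }\mu=m+y_j(\theta)+\zeta.$$

*Proof.* Let $U=[m-3h,m+3h]$, and write $y=\mu-m$. On $U$ we have $|y|/\varepsilon^2\le3a$ and $y^2/\varepsilon^2\le a^2$. By (8),
$$q_Q(\mu)=\frac12-\frac\varepsilon2\Big\{\frac y{\varepsilon^2}+\lambda_Q(\mu)\Big(1-\frac{y^2}{\varepsilon^2}\Big)\Big\}.\tag{18}$$
Take $a<a_0/150$. If $Q$ has variance $v>0$ and $|\lambda_Q|\le150a$ on $U$, then Lemma 1(b) gives
$$\dot q_Q(\mu)=-\frac\varepsilon2\Big\{\frac1{\varepsilon^2}-\frac1v+O\Big(\frac av\Big)\Big\}\qquad\text{on }U.\tag{19}$$

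*The two benchmarks.* On $U$, the first-order condition gives
$$\lambda_{G_\pm}(\mu)=\frac{z}{\eta^2-z^2},\qquad z=\pm a\eta^2-y.$$
This is at most $5a$ in absolute value, so (19) applies with $v=\eta^2$.

The quantity $|\varepsilon^{-2}-\eta^{-2}|$ lies between $3a/(4h)$ and $a/h$. Hence $\dot q_{G_+}$ and $\dot q_{G_-}$ have the same constant sign on $U$, and
$$\{3-O(a)\}\frac bh\le|\dot q_{G_\pm}|\le\{4+O(a)\}\frac bh,\qquad q_{G_\pm}(m)=\tfrac12\mp\{4+O(a)\}b.$$
For small $a$ and $\theta\in\Theta$, the equation $q_{G_j}(m+y)=\theta$ therefore has a unique solution $y_j(\theta)\in[-3h,3h]$. It does not depend on $m$, and it satisfies $h/2\le|y_j(\theta)|\le2h$. The two solutions have opposite signs, and each is $h/(2b)$-Lipschitz in $\theta$.

At $\mu=m+y_j(\theta)+\zeta$, we have $|q_{G_j}(\mu)-\theta|\le5b/g=5/\sqrt T$ and $q_{G_j}(\mu)\in[1/4,3/4]$. Thus
$$T\operatorname{kl}(\theta\|q_{G_j}(\mu))\le C.\tag{20}$$

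*The competitor.* Fix any distribution $Q$ and any law of $\theta$ on $\Theta$, with standard deviation $s\le b$. Put
$$f_j(\theta)=q_Q(m+y_j(\theta)+\zeta),\qquad D=\tfrac12\sum_j\mathbb E\{f_j(\theta)-\theta\}^2.$$
We claim that
$$D\ge(1-Ca)s^2-2s^3/b.\tag{21}$$

We may assume $D<s^2$. Then some $\theta_0$ satisfies $\sum_j\{f_j(\theta_0)-\theta_0\}^2<2s^2$. This implies
$$|f_+(\theta_0)-f_-(\theta_0)|\le2s,\qquad|f_\pm(\theta_0)-\tfrac12|\le3b.$$
The two points $m+y_\pm(\theta_0)+\zeta$ lie in $U$ and are at least $h$ apart. By (18), $|\lambda_Q|\le4a$ at both. So $Q$ is not a point mass. Let $v>0$ be its variance.

By monotonicity and Lemma 1(b), $-\dot\lambda_Q\ge1/(2v)$ between the two points. Hence $1/v\le16a/h$. Lemma 1(b) then gives $|\dot\lambda_Q|\le24a/h$ wherever $|\lambda_Q|\le a_0$. Since $U$ has length $6h$ and $148a<a_0$, it follows that $|\lambda_Q|\le148a$ throughout $U$.

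So (19) applies, and $\dot q_Q$ varies by at most $Cab/h$ on $U$. By the mean value theorem, $|\dot q_Q|\le2s/h$ somewhere in $U$. Each $f_j$ is therefore Lipschitz with constant $s/b+Ca$. Consequently $f_j(\theta)-\theta$ has standard deviation at least $s(1-s/b-Ca)$. This proves (21).

*Summation.* Apply (21) in each round to the current predictive distribution and the posterior of $\theta$. The sign $j$ is independent of $\theta$ and of the data. By Lemma 2, Pinsker's inequality and (20), the expectation in the lemma is at least
$$2\sum_{b^{-2}\le t<T}\big\{(1-Ca)\mathbb Es_t^2-2\,\mathbb Es_t^3/b\big\}-C.$$
Lemma 3, with $A=\Theta$ and $\underline v=1/4-b^2$, bounds this below by $(1-Ca)\log g-C$. ∎

We now prove Theorem 3. We give two constructions. Up to $C\log\log n$, construction A forces regret $\frac12\log(nL^2)$, and construction B forces regret $\frac12\log\{n\min(n,\sigma^{-2})\}$. The larger of these is within $\frac12\log2$ of the leading term in the theorem.

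*1. Scales.* Let $n$ be large, and put
$$a=1/\log n,\qquad T=\lfloor n/\log n\rfloor-1,\qquad\gamma=a\sqrt T/8.$$
Then $n/(C\log^3n)\le\gamma^2\le n$. Block $k$ has a scale $w_k\in[w_*,1/64]$, with $w_1=1/64$. Its parameters are as follows.

| Construction | $\varepsilon_k$ | $\eta_k$ | $w_*$ |
|---|---|---|---|
| A | $1/4$ | $\sqrt{w_k}$ | $C_1/L$ |
| B | $\sqrt{w_k}$ | $1/4$ | $\max(2\sigma^2,\gamma^{-2})$ |

In both cases $h_k=aw_k$, $b_k=a\varepsilon_k/8$ and $b_k\sqrt T=\gamma\varepsilon_k\ge1$. For a block of length $T_k$, write $g_k=b_k\sqrt{T_k}$.

While $w_k>6w_*$, let $T_k\le T$ be the largest integer for which
$$w_{k+1}:=\frac{w_k}{4g_k}\ge w_*.$$
The value $\lceil b_k^{-2}\rceil$ is admissible, so $g_k\ge1$. Let $K$ be the first index with $w_K\le6w_*$.

If $T_k<T$, maximality gives $w_{k+1}<\sqrt2\,w_*$, so that $K=k+1$. Thus all blocks $k\le K-2$ have the full length $T$. This bounds the number of blocks.

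- In A, a full block divides the scale by $\gamma\ge n^{1/3}$. Hence $K\le3\beta+2$.
- In B, a full block replaces $16\gamma^2w_k$ by its square root. This quantity stays in $[16,n]$, so $2^{K-2}\le\log n/\log16$.

In both cases $2^K\le2\log n$ for large $n$.

Each block will be preceded by one extra round. Choose $T_K$ so that the total number of rounds is $n$. Then $T_K\ge T$.

*2. The data.* For each $k$, draw $(j_k,\theta_k)$ as in Lemma 4, independently across blocks. Let $y^{(k)}_\pm$ be the functions of that lemma for block $k$, and put
$$m_1=\tfrac12,\qquad m_{k+1}=m_k+y^{(k)}_{j_k}(\theta_k),\qquad\mu=m_{K+1}.$$
Since $h_{k+1}\le h_k/4$, all these points are within $a/16$ of $1/2$.

The shift $\zeta_k=\mu-m_{k+1}$ depends only on the draws for later blocks. It satisfies $\zeta_K=0$ and, for $k<K$,
$$|\zeta_k|\le4h_{k+1}=h_k/g_k.$$

In the round before block $k$, the observation is $m_k\pm1/4$, with an independent fair sign. The $T_k$ observations of the block are then drawn as in Lemma 4, with centre $m_k$.

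Given the past and all the pairs $(j_k,\theta_k)$, an observation has variance $1/16$ in an extra round and at least $\varepsilon_k^2/2$ in block $k$. Both values are at least $\sigma^2$. By the law of total variance, the law $P$ of the data lies in $\mathcal P_\sigma$. After time $n$, we continue with fair coin tosses.

*3. The benchmark predictives.* The observation $x$ that precedes block $k$ reveals its centre, since $m_k=x-\frac14\operatorname{sign}(x-\frac12)$. On arbitrary data, clip this value to $[3/8,5/8]$.

For each sign vector in $\{+,-\}^K$, define a predictive as follows. In block $k$ it uses $G_+$ or $G_-$, according to its $k$th sign, with the decoded centre. In all other rounds it uses Bernoulli$(1/2)$.

All these distributions have variance at least $C_1/L$. By Lemma 1(a), their stakes are $L$-Lipschitz on $J$. Let $M_n$ be the uniform average of the $2^K$ wealths.

*4. The regret.* Compare an arbitrary predictive with the benchmark indexed by $(j_1,\dots,j_K)$, at the point $\mu\in J$.

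For block $k$, condition on all earlier observations and on the pairs $(j_l,\theta_l)$ with $l\ne k$. Then $m_k$ and $\zeta_k$ are constants, and $(j_k,\theta_k)$ keeps its original law. So Lemma 4 applies. Each extra round changes the log-ratio by at most $C$, and the mixture weight costs $K\log2$. Hence
$$\mathbb E_P\operatorname{Reg}_n\ge(1-Ca)\sum_{k=1}^K\log g_k-CK.$$

For $k<K$ we have $g_k=w_k/(4w_{k+1})$, and $g_K\ge\gamma\varepsilon_K$. The sum telescopes:
$$\sum_{k=1}^K\log g_k\ge\log\frac{\gamma\varepsilon_K}{w_K}-CK.$$
Since $w_K\le6w_*$, the logarithm on the right is at least $\log(\gamma L)-C$ in A, and at least $\log\{\gamma\min(\gamma,\sigma^{-1})\}-C$ in B.

Both of these lower bounds are $O(\beta\log n)$, so the factor $1-Ca$ costs only a constant. Finally, $K\le C\log\log n$ and $\log\gamma\ge\frac12\log n-C\log\log n$. This gives the bounds claimed for A and B, and proves Theorem 3. ∎
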